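# Sharp Non-Asymptotic Accuracy of the Decomposed Normalized Maximum Likelihood Codelength

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu, Sugawara and Yamanishi found the limiting difference between the normalized maximum likelihood (NML) codelength and its decomposed version (DNML) for a fixed regular mixture model with large clusters. We determine this difference for finite sample size $n$, a growing number $K$ of clusters and arbitrary cluster sizes. It equals an explicit imbalance term minus the excess regret of DNML. For arbitrary component models, we find the worst possible excess regret up to $O(K)$. For Naïve Bayes models, we give a formula for the difference with error $O(K^{3/2}/\sqrt n)$, uniformly in the number of features and the alphabet sizes. This rate is sharp. We also characterize when the original limit holds, and we treat stochastic block models, latent Dirichlet allocation and mixed membership block models.

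**KEYWORDS:** Model selection; Hierarchical latent variable models; MDL; Minimax regret

## 1 INTRODUCTION

### 1.1 Motivation

Consider a model with observed variables $x^n$ and latent labels $z^n$. The NML codelength of the pair is minimax optimal, but its normalizer is often hard to compute. Wu, Sugawara and Yamanishi [14] introduced DNML, which uses one NML code for $z^n$ and another for $x^n$ given $z^n$. The accuracy of this substitute is measured by

$$\Delta(z^n)=\mathcal L_{\rm NML}(x^n,z^n)-\mathcal L_{\rm DNML}(x^n,z^n).$$

Their main theorem [14, Theorem 2.1] concerns a fixed mixture of $K$ regular components of dimensions $d_k$. If all cluster sizes satisfy $n_k=\Theta(n)$, it gives

$$\Delta=\log\frac{\Gamma(K/2)\prod_k\Gamma((d_k+1)/2)}{\pi^{K/2}\,\Gamma((K+\sum_kd_k)/2)}-\sum_k\frac{d_k}2\log\frac{n_k}n+o(1).\tag{1}$$

DNML is intended for samples that are small relative to the model. Formula (1) gives no information there, because its remainder depends on the model and on the smallest cluster. This paper removes these restrictions.

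### 1.2 Contribution of This Paper

We write $\Delta=H-\mathcal E$. The imbalance $H$ is formed from the component penalties that DNML already uses. The excess regret $\mathcal E$ does not depend on the data.

1) *An optimal bound without regularity assumptions.* For every mixture model and all $n$ and $K$,
$$0\le\mathcal E\le(K-1)\log(1+\min\{n,R^*\}/K)+4K,$$
where $R^*$ is the largest total component penalty. The bound is attained up to $O(K)$ throughout its range (Theorem 2.1). We also identify regular variation as the condition behind (1) (Theorem 2.2).

2) *A dimension-free replacement for (1).* For Naïve Bayes (NB) models, we replace $d_k$ by an explicit effective dimension and add a lattice term. The resulting formula has error $O(K^{3/2}/\sqrt n)$, with an absolute constant, for all $n\ge K$ and all labelings (Theorem 3.1).

3) *Models beyond finite mixtures.* We determine $\mathcal E$ up to $O(K)$ for stochastic block models (SBM). For latent Dirichlet allocation (LDA) and mixed membership SBM (MMSBM), we give explicit bounds which show that the constant term of (1) disappears (Theorems 3.2–3.4).

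### 1.3 Related Work

The closest result is (1). DNML was developed further in [15] and applied to change detection in [6]. Cerqueira and Baptistão [4] proved consistency of penalized versions of both codelengths for SBM. A similar factorization was used earlier for Bayesian networks [11]. To our knowledge, no earlier result evaluates $\Delta$ uniformly over component models of growing size.

The NML normalizer of NB can be computed numerically by a recursion [7]. With one feature it is a multinomial normalizer, whose asymptotics are known for fixed alphabets [10, 12] and growing alphabets [9, 13]. The square root in our effective dimension also occurs in the saddle point of [13]. We use a summation formula of Mononen and Myllymäki [8] and standard inequalities from [1, 3, 5], each stated where it is needed.

## 2 THE GAP BETWEEN NML AND DNML

### 2.1 Setting

Logarithms are natural, $K\ge2$, and $m=n/K$. The positive constants $c,C$ and those in $O(\cdot)$ are absolute, unless a model or $K$ is said to be fixed.

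A finite mixture has unrestricted weights and $K$ families $\mathcal P_k$ of densities on $\sigma$-finite spaces. The components are chosen independently from these families. Put

$$S_k(j)=\int\sup_{p\in\mathcal P_k}\prod_{i=1}^jp(x_i)\,dx^j,\qquad S_k(0)=1,\qquad r_k=\log S_k.$$

We assume only that these integrals exist and are finite. The families may be singular or nonparametric.

An *allocation* is a vector $N$ of $K$ nonnegative integers with sum $n$. It is *balanced* if its entries differ by at most one. We write $C_{\rm MN}(j,L)$ for the NML normalizer of $j$ draws from a multinomial with $L$ values.

### 2.2 Imbalance and Excess Regret

Let $Q$ be the NML distribution of $z^n$. Let $R(z^n)$ be the logarithm of the normalizer of $x^n$ given $z^n$. For a mixture, $R=\sum_kr_k(n_k)$. Define

$$R^*=\max R,\qquad H=R^*-R,\qquad\mathcal E=-\log\mathbb E_Qe^{-H}.$$

The two codelengths have the same maximized likelihood. Subtracting their normalizing terms gives

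$$\Delta(z^n)=\log\mathbb E_Qe^R-R(z^n)=H(z^n)-\mathcal E.\tag{2}$$

Thus $\mathcal E=\max(\mathcal L_{\rm DNML}-\mathcal L_{\rm NML})\ge0$ is the amount by which the worst-case regret of DNML exceeds the minimax regret.

### 2.3 Approximation Accuracy for Arbitrary Mixtures

**THEOREM 2.1.** *For every finite mixture, every $n\ge1$ and every $z^n$,*

$$0\le H(z^n)-\Delta(z^n)=\mathcal E\le(K-1)\log\left(1+\frac{\min\{n,R^*\}}K\right)+4K.$$

*Conversely, for every $n$, $K$ and $\rho\ge0$, there is a mixture with identical finite component families such that $R^*\le\rho$ and*

$$\mathcal E\ge(K-1)\log\left(1+\frac{\min\{n,\rho\}}K\right)-CK.$$

Next we ask when a limit of the form (1) exists. Call $S$ *regularly varying with index $a$* if $S(\lfloor yj\rfloor)/S(j)\to y^a$ for all $0<y<1$.

**THEOREM 2.2.** *Fix $K$ and the component families.*

*(a) If each $S_k$ is regularly varying with index $a_k$, then, uniformly over all $z^n$,*

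$$\Delta=\sum_k\{r_k(n)-r_k(n_k)\}+\log\frac{\Gamma(K/2)\prod_k\Gamma(a_k+1/2)}{\pi^{K/2}\,\Gamma(K/2+\sum_ka_k)}+o(1).$$

*(b) Suppose that the families are identical and $r(j)=o(j)$. If $\Delta$ has a finite limit along every sequence of allocations with $n\to\infty$ and positive limiting proportions, then $S$ is regularly varying.*

For regular families, $a_k=d_k/2$ by [10], so (a) contains (1). In general the index need not be half the number of parameters. The uniform distributions on $[0,\theta]$, $1\le\theta\le e$, have $S(j)=1+j$ and index $1$.

All proofs are in the Appendix.

## 3 THE GAP FOR HIERARCHICAL LATENT VARIABLE MODELS

For $b\ge1$, let $X_b$ have the Gamma distribution with shape $b$ and scale $1$. Define

$$\ell_b(x)=\log\mathbb E(1+X_b/x)^x,\qquad\kappa_b(x)=\frac b2\left(1-\sqrt{\frac b{b+4x}}\right),$$

with $\ell_b(0)=0$. The function $\ell_b$ is continuous and increasing. The formula of [8],

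$$C_{\rm MN}(j,b+1)=\sum_{i=0}^j\binom ji\frac{\Gamma(b+i)}{\Gamma(b)\,j^i},$$

says that $\ell_b(j)=\log C_{\rm MN}(j,b+1)$ for integers $j$ and $b$.

### 3.1 Naïve Bayes Models

Let there be $D$ features with alphabet sizes $L_1,\dots,L_D\ge2$. Each component then has $r=\sum_d\ell_{L_d-1}$. Let $N^*$ be a balanced allocation, and put

$$\kappa=\sum_d\kappa_{L_d-1}(m),\qquad\lambda=\frac\kappa{m^2},$$

$$G_K(\kappa)=-\log\frac{K^{K\kappa}\,\Gamma(K/2)\,\Gamma(\kappa+1/2)^K}{\pi^{K/2}\,\Gamma(K\kappa+K/2)},$$

$$\vartheta=\sum_{N\in\mathbb Z^K,\ \sum N_k=n}e^{-\lambda(\|N\|_2^2-\|N^*\|_2^2)/2},\qquad\Lambda=\sqrt K\left(\frac\lambda{2\pi}\right)^{(K-1)/2}\vartheta.$$

**THEOREM 3.1.** *For all $n\ge K$, all $D$ and $L_1,\dots,L_D$, and all $z^n$,*

$$\Delta(z^n)=\sum_k\{r(N_k^*)-r(n_k)\}-G_K(\kappa)+\log\Lambda+O\left(\frac{K^{3/2}}{\sqrt n}\right).\tag{3}$$

*If $\lambda\le1$, then $\log\Lambda=O(K\sqrt\lambda)$. In all cases,*

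$$\mathcal E=\frac{K-1}2\log\min\{\kappa,m^2\}+O(K).\tag{4}$$

*For each fixed $K$ and all large multiples $n$ of $K$, some NB model has a remainder in (3) of absolute value at least $cK^{3/2}/\sqrt n$.*

The effective dimension $2\kappa$ has order $\sum_d\min\{L_d,m\}$. For a fixed model it tends to $\sum_d(L_d-1)$, and (3) reduces to (1). The lattice term can be dropped from (3) whenever $\kappa\le m$. This includes one feature with an alphabet of any size.

### 3.2 Stochastic Block Models

With one Bernoulli variable for each of the $n^2$ ordered pairs of vertices, $R=\sum_{k,l}\ell_1(n_kn_l)$.

**THEOREM 3.2.** *For SBM with $n\ge K$, balanced allocations maximize $R$, and for all $z^n$,*

$$\Delta(z^n)=H(z^n)-\frac{K-1}2\log\min\left\{K,\frac{n^2}{K^2}\right\}+O(K).$$

### 3.3 Latent Dirichlet Allocation

As in the DNML formulas of [14], the membership vectors here and in Section 3.4 are parameters to be maximized. Thus $Q$ is a product of multinomial NML distributions.

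Let the vocabulary have size $V\ge2$. Let document $d$ have $\nu_d$ words, let $n=\sum_d\nu_d$, and let $n_k$ count the words in topic $k$.

**THEOREM 3.3.** *For LDA and all $z^n$,*

$$0\le\sum_k\{\ell_{V-1}(m)-\ell_{V-1}(n_k)\}-\Delta\le8K\ell_{V-1}(m)\left(\frac1m+\frac{3\sum_d\nu_d^2}{n^2}\right).$$

### 3.4 Mixed Membership Stochastic Block Models

Let each ordered pair of distinct vertices draw its own sender label and its own receiver label. With $n\ge2$ vertices, let $n_{kl}$ count the pairs labeled $(k,l)$, and put $\bar m=n(n-1)/K^2$.

**THEOREM 3.4.** *For MMSBM and all labelings,*

$$0\le\sum_{k,l}\{\ell_1(\bar m)-\ell_1(n_{kl})\}-\Delta\le8K^2\ell_1(\bar m)\left(\frac1{\bar m}+\frac{12}{n-1}\right).$$

For fixed $K$ and $V$ and bounded document lengths, both bounds are $O((\log n)/n)$.

## 4 DISCUSSION

The effective dimension is needed. Take $K$ fixed, one feature with $n^2$ values, and equal clusters. Substituting into (1) predicts $\Delta=-(K-1)\log n+O(1)$. By (4), the true value is $-\frac{K-1}2\log n+O(1)$.

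Equation (12) of [14] simplifies (1) for equal clusters to $\frac K2\log\frac K{2\pi e}$, which is positive for $K\ge18$. This simplification needs correction. For identical components of dimension $d$, the limit in (1) is

$$-G_K(d/2)=\log\mathbb E\prod_k(Kp_k)^{d/2},\qquad p\sim{\rm Dir}(1/2,\dots,1/2).$$

This is negative by the arithmetic–geometric mean inequality.

Three limitations remain. The constant in (3) has not been evaluated numerically. Its remainder bound tends to zero only when $K=o(n^{1/3})$, although the error per cluster vanishes whenever $K=o(n)$. We do not claim that Theorems 3.3 and 3.4 are sharp.

## 5 CONCLUSION

For any mixture, the excess regret of DNML per cluster is at most logarithmic in the component complexity, and this is optimal. For NB, an explicit correction turns DNML into NML with an error that does not depend on the dimension. Sharp estimates for mixed membership models with large vocabularies remain open.

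## APPENDIX

### A.1 The distribution of allocations

For mixtures and SBM, the law of the allocation under $Q$ is

$$Q(N)=W^{-1}\prod_kw(N_k),\qquad w(j)=\frac{j^je^{-j}}{j!},\qquad W=w(n)C_{\rm MN}(n,K).$$

Put $\bar w(j)=4^{-j}\binom{2j}j$. Stirling's bounds give

$$(2\pi(j+1))^{-1/2}\le w(j)\le\bar w(j)\le(j+1)^{-1/2}.$$

**LEMMA A.1.** *(i) Every allocation has $Q(N)\ge e^{-2K}(m+1)^{1-K}$.*

*(ii) If $m,t\ge1$, then $\mathbb E_Q\exp(-\sum_k|N_k-m|/t)\le C^K(t/m)^{K-1}$.*

*Proof.* The arithmetic–geometric mean inequality gives $\prod_kw(N_k)\ge(2\pi(m+1))^{-K/2}$. Also,

$$W\le[s^n](1-s)^{-K/2}=\sum_{j\le n}[s^j](1-s)^{1-K/2}\le s^{-n}(1-s)^{1-K/2}$$

for $0<s<1$. Taking $s=m/(m+1)$ gives $W\le e^K(m+1)^{K/2-1}$, which proves (i).

There are $\binom{n+K-1}{K-1}\ge(m+1)^{K-1}$ allocations, so $W\ge(2\pi)^{-K/2}(m+1)^{K/2-1}$. The expectation in (ii) is therefore at most

$$C^K(m+1)^{1-K}\sum_N\prod_k\phi(N_k),\qquad\phi(j)=\sqrt{\frac{m+1}{j+1}}\,e^{-|j-m|/t}.$$

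Some coordinate is at least $m$, and its factor is at most one. Hence the sum is at most $K(\sum_j\phi(j))^{K-1}$. Splitting at $j=m/2$ gives $\sum_j\phi(j)\le Ct+Cme^{-m/(2t)}\le Ct$. □

### A.2 Proof of Theorem 2.1

Each $r_k$ is nondecreasing, as one sees by moving the supremum outside the integral over the last observation (compare [2]).

Moreover, $r_k(j)/j$ is nonincreasing. Write $F_j$ for the integrand of $S_k(j)$, and $x_{-i}$ for the sample with its $i$th point deleted. Then $F_{j+1}(x)\le\prod_{i=1}^{j+1}F_j(x_{-i})^{1/j}$. The Loomis–Whitney inequality for product measures [5] bounds the integral of the right side by $S_k(j)^{(j+1)/j}$.

*Upper bound.* Let $\varepsilon=K/(K+R^*)$ and $j=\lfloor\varepsilon n\rfloor$. Delete $j$ uniformly chosen points from a labeling that maximizes $R$. Since each $r_k(i)/i$ is nonincreasing, the expected remaining value of $R$ is at least $(1-j/n)R^*\ge R^*-K$. Fix a deletion that achieves this value.

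Every way of reassigning the deleted points gives $H\le K$. The number of resulting allocations is

$$\binom{j+K-1}{K-1}\ge(1+j/K)^{K-1}\ge e^{-1}(1+\varepsilon m)^{K-1}.$$

Lemma A.1(i) yields

$$\mathcal E\le3K+1+(K-1)\log\frac{1+m}{1+\varepsilon m}.$$

The last fraction is at most $\min\{1+m,1/\varepsilon\}$, as required.

*Lower bound.* Put $\rho'=\min\{n,\rho\}/K$. If $\rho'\le1$, take singleton families. Otherwise let $\beta=\rho'/m\le1$ and $J=\lfloor e^{\rho'}\rfloor$.

Give $\{0,1\}^J$ the product measure under which each coordinate is $1$ with probability $e^{-\beta}$. Take the $J$ densities $x\mapsto e^\beta x_i$. Then

$$S(j)=e^{\beta j}\{1-(1-e^{-\beta j})^J\},$$

which lies between $(1-1/e)\min\{e^{\beta j},J\}$ and $\min\{e^{\beta j},J\}$. Thus

$$\beta\min\{j,m\}-2\le r(j)\le\beta\min\{j,m\}.$$

It follows that $K\rho'-3K\le R^*\le K\rho'\le\rho$ and $H(N)\ge\frac\beta2\sum_k|N_k-m|-3K$. Lemma A.1(ii) with $t=2/\beta$ gives $\mathcal E\ge(K-1)\log\rho'-CK$. □

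### A.3 Proof of Theorem 2.2

(a) Draw $p\sim{\rm Dir}(1/2,\dots,1/2)$ and then an infinite sequence of independent labels from $p$. The allocation $N$ of the first $n$ labels has law proportional to $\prod_k\bar w(N_k)$, and $N/n\to p$ almost surely.

We obtain $Q$ by reweighting this law with $\prod_kw(N_k)/\bar w(N_k)$. This weight is at most one and tends to $2^{-K/2}$. By monotonicity and regular variation, $\prod_kS_k(N_k)/S_k(n)$ is at most one and tends to $\prod_kp_k^{a_k}$. Bounded convergence gives

$$\mathbb E_Q\prod_k\frac{S_k(N_k)}{S_k(n)}\to\mathbb E\prod_kp_k^{a_k}.$$

The Dirichlet integral and (2) prove (a).

(b) For $i\ge2$, compare the allocations $((i+1)j,(i-1)j,j,\dots,j)$ and $(ij,ij,j,\dots,j)$. The hypothesis shows that $r((i+1)j)-2r(ij)+r((i-1)j)$ converges as $j\to\infty$.

Put $\gamma(j)=r(2j)-r(j)$. Then $r((i+1)j)-r(ij)-\gamma(j)$ converges for each $i\ge1$, and hence so does $\gamma(2j)-2\gamma(j)$. Since $r(j)=o(j)$,

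$$\gamma(j)=-\sum_{s\ge0}2^{-s-1}\{\gamma(2^{s+1}j)-2\gamma(2^sj)\},$$

so $\gamma(j)$ converges too.

Therefore $A(i)=\lim_j\{r(ij)-r(j)\}$ exists. It is nondecreasing and satisfies $A(ii')=A(i)+A(i')$. Comparing powers of $i$ with powers of $2$ gives $A(i)=a\log i$.

Fix $0<y<1$ and a large integer $q$. Put $p=\lfloor yq\rfloor$ and $j=\lfloor n/q\rfloor$. For large $n$ we have $qj\le n\le(q+1)j$ and $pj\le\lfloor yn\rfloor\le(p+2)j$. So all limit points of $r(\lfloor yn\rfloor)-r(n)$ lie between $a\log\frac p{q+1}$ and $a\log\frac{p+2}q$. Let $q\to\infty$. □

### A.4 Curvature of the multinomial complexity

**LEMMA A.2.** *For all $b\ge1$ and $x>0$,*

$$\frac12\le\frac{-x^2\ell_b''(x)}{\kappa_b(x)}\le4,\qquad\left|\frac{-x^2\ell_b''(x)}{\kappa_b(x)}-1\right|\le\frac3{\sqrt{\max\{b,x\}}}.$$

*Proof.* Put $Y=x(u-\log(1+u))$. Substituting $X_b=xu$ gives

$$e^{\ell_b(x)}=\frac{x^b}{\Gamma(b)}\int_0^\infty u^{b-1}e^{-Y}du.$$

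Under the probability density proportional to this integrand, $-x^2\ell_b''=b-\operatorname{Var}Y$.

Use the variable $s=\log u$, whose density is proportional to $e^{-(Y-bs)}$. With $q=1/(1+u)$, we have

$$T:=\partial_sY=\frac{xu^2}{1+u},\qquad\partial_sT=T(1+q).$$

Integration by parts gives $\mathbb E[(T-b)\phi]=\mathbb E\,\partial_s\phi$ for $\phi=1,Y,T,u$. Writing $\mathbb E^*\phi=\mathbb E[T\phi]/b$, we obtain

$$\mathbb ET=b,\quad\operatorname{Cov}(T,Y)=b,\quad\operatorname{Var}T=b(1+\mathbb E^*q)\le2b,\quad\mathbb E^*u=(1+1/b)\mathbb Eu.$$

Cauchy–Schwarz gives $\operatorname{Var}Y\ge b/(1+\mathbb E^*q)$. The Brascamp–Lieb inequality [3] states that $\operatorname{Var}\phi\le\mathbb E[(\phi')^2/U'']$ for a density $e^{-U}$ with $U''>0$. It gives $\operatorname{Var}Y\le b\,\mathbb E^*[1/(1+q)]$. Hence

$$b\,\mathbb E^*\frac q{1+q}\le-x^2\ell_b''\le b\,\frac{\mathbb E^*q}{1+\mathbb E^*q}.\tag{5}$$

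Let $u_0$ solve $T=b$, and put $q_0=1/(1+u_0)$. Solving the quadratic shows that $\kappa_b=bq_0/(1+q_0)=b/(2+u_0)$. Furthermore,

$$|T-b|=\frac{x|u-u_0|(u+u_0+uu_0)}{(1+u)(1+u_0)}\ge xu\,|q/q_0-1|.$$

Thus $T|q/q_0-1|\le|T-b|\min\{1,\sqrt{T/x}\}$. Cauchy–Schwarz gives $\mathbb E^*|q/q_0-1|\le\sqrt{2/\max\{b,x\}}$.

The map $q\mapsto q/(1+q)$ is $1$-Lipschitz, and $bq_0\le2\kappa_b$. So (5) proves the second claim, and with it the upper bound $4$.

Finally, $T$ is convex and increasing in $u$, so $\mathbb Eu\le u_0$ and $\mathbb E^*u\le2u_0$. Jensen's inequality in (5) gives $-x^2\ell_b''\ge b/(2+2u_0)\ge\kappa_b/2$. □

We record a consequence for $Q$. Put

$$e_K(x)=\ell_{K-1}(x)-\frac{K-1}2\log\frac x{2\pi}-\log\frac{\pi^{K/2}}{\Gamma(K/2)}.$$

For fixed $K$, Szpankowski's expansion [12] states that

$$e_K(n)=\frac{\sqrt2\,K\,\Gamma(K/2)}{3\,\Gamma((K-1)/2)\sqrt n}+O(1/n).\tag{6}$$

Lemma A.2 gives $|e_K''(x)|\le CK^{3/2}x^{-5/2}$ uniformly in $K$. Since $e_K(n)\to0$, integrating twice from infinity gives $|e_K(n)|\le CK/\sqrt m$. Hence, for $n\ge K$,

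$$Q(N)=e^{O(K/\sqrt m)}\,Q_0\prod_kv(N_k),\tag{7}$$

where $v(j)=\sqrt{2\pi m}\,w(j)$ and

$$Q_0=\Gamma(K/2)\pi^{-K/2}K^{1-K/2}m^{1-K}=e^{O(K)}m^{1-K}.$$

### A.5 Comparing convolution powers

**LEMMA A.3.** *Use either counting measure on $\mathbb Z$ or Lebesgue measure on $\mathbb R$. Let $g/I$ be a log-concave probability density with mean $m$. Suppose that $f\ge0$, that $f\le C\sup g$ on $[m,\infty)$, and that*

$$\int(f-g)_++\int g\,\bigl(\log(g/f)\bigr)_+\le\eta I.\tag{8}$$

*Then $f^{*K}(n)=g^{*K}(n)e^{O(K\eta)}$.*

*Proof.* Normalize so that $I=1$, and let $\sigma^2$ be the variance of $g$. Put $s_i^2=i\sigma^2$ on $\mathbb R$ and $s_i^2=1+i\sigma^2$ on $\mathbb Z$.

The density $g^{*i}$ is log-concave, its supremum is at most $2/s_i$, and its entropy is at most $\frac12\log(2\pi es_i^2)$. See [1, Theorem 1.1, (2.8), Proposition 3.1, Corollary 4.3 and (6.1)]. By Jensen's inequality, $\log g^{*K}(n)$ is at least minus the entropy of $g^{*K}$. Hence

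$$\sup g^{*i}\le C\sqrt{K/i}\;g^{*K}(n)\qquad(1\le i\le K).\tag{9}$$

Condition $K$ independent draws from $g$ on having sum $n$. By (9), each draw has conditional density at most $Cg$. Jensen's inequality then gives $f^{*K}(n)/g^{*K}(n)\ge e^{-CK\eta}$.

For the other direction, put $p=(f-g)_+$ and expand $(g+p)^{*K}$. For $1\le i<K$, (9) gives

$$p^{*i}*g^{*(K-i)}(n)\le C(2\eta)^ig^{*K}(n).$$

In the term $p^{*K}(n)$ some coordinate is at least $m$, so

$$p^{*K}(n)\le CK\eta^{K-1}\sup g\le CK(2\eta)^{K-1}g^{*K}(n).$$

The ratio is therefore at most $1+C\{(1+2\eta)^K-1\}\le(1+2\eta)^{CK}$. □

Where $f$ and $g$ are positive, the total integrand in (8) is at most $(f+g)|\log(f/g)|$.

For $f$ on $\mathbb Z$, let $f_-(x)$ and $f_+(x)$ be the smaller and the larger of $f(\lfloor x\rfloor)$ and $f(\lceil x\rceil)$. Then

$$f_-^{*K}(n)\le f^{*K}(n)\le f_+^{*K}(n),\tag{10}$$

where the outer convolutions are on $\mathbb R$. To see this, round down the partial sums of a real vector with sum $n$. Each coordinate moves by less than one, and each integer vector has a preimage of measure one.

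### A.6 Proof of Theorem 3.1

**Step 1: curvature estimates.** Write $\kappa(x)=\sum_d\kappa_{L_d-1}(x)$, so that $\kappa=\kappa(m)$. Lemma A.2 gives

$$\tfrac12\kappa(x)\le-x^2r''(x)\le4\kappa(x),\qquad|x^2r''(x)+\kappa(x)|\le3\kappa(x)/\sqrt x.\tag{11}$$

In particular $r$ is concave, so the sum in (3) is $H$. By (2), formula (3) is equivalent to $\mathcal E=G_K(\kappa)-\log\Lambda+O(K/\sqrt m)$.

With $\sigma=\sqrt{1+4x/b}$, we have $\kappa_b(x)=2x/(\sigma(\sigma+1))$ and $\kappa_b'(x)=\sigma^{-3}\le(\kappa_b(x)/x)^{3/2}$. These formulas give the following facts.

- The function $\kappa(x)$ is increasing and concave and vanishes at zero. So $\kappa(x)/\kappa$ lies between $1$ and $x/m$.
- We have $\kappa(x)\le Dx$. For $x\ge1$, also $\kappa(x)\ge\max\{D/4,\ 1/2-1/(4\sqrt x)\}$.
- We have $\kappa'(x)\le(\kappa(x)/x)^{3/2}$.

The last fact implies

$$|\kappa(x)^{-1/2}-\kappa^{-1/2}|\le|x^{-1/2}-m^{-1/2}|.\tag{12}$$

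The first two imply, for $m\ge2$,

$$\int_0^{2m}-s\,r''(s)\,ds\le4D+8\kappa\log(2m)\le C\kappa\log m.\tag{13}$$

**Step 2: the lattice term.** Suppose $\lambda\le1$. Let $g(x)=e^{-\lambda(x-m)^2/2}$, and let $f$ be its restriction to $\mathbb Z$. Then $|\log(f_\pm/g)|\le\sqrt\lambda(1+\sqrt\lambda|x-m|)$, so (8) holds for $f_\pm$ with $\eta=C\sqrt\lambda$.

We have $g^{*K}(n)=(2\pi/\lambda)^{(K-1)/2}/\sqrt K$ and $\vartheta=e^{O(K\lambda)}f^{*K}(n)$. Lemma A.3 and (10) give $\log\Lambda=O(K\sqrt\lambda)$.

Put $m_0=\lfloor m\rfloor$. For integer vectors with sum $n$,

$$\|N\|_2^2-\|N^*\|_2^2=\sum_k(N_k-m_0)(N_k-m_0-1).$$

Hence $1\le\vartheta\le C^K$ whenever $\lambda$ is bounded below by an absolute constant. Since $\kappa\ge1/4$, Stirling's formula gives

$$e^{-G_K(\kappa)}\Lambda=Q_0\,\vartheta\,e^{O(K/\kappa)}.\tag{14}$$

These estimates show that (3) implies (4). They also prove (3) for bounded $m$, since then $G_K(\kappa)-\log\Lambda=O(K)$, and $\mathcal E=O(K)$ by Theorem 2.1. From now on, $m$ exceeds a large absolute constant.

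**Step 3: the case $\kappa\le m$.** Put $\bar\kappa=\max\{\kappa,1/2\}=\kappa+O(m^{-1/2})$. The digamma function differs from $\log$ by $O(1)$ on $[1/2,\infty)$, so $G_K'=O(K)$. In view of Step 2, it suffices to prove $\mathcal E=G_K(\bar\kappa)+O(K/\sqrt m)$.

Set

$$\alpha=\bar\kappa+\tfrac12,\qquad t=m/\sqrt\kappa,\qquad y=x/m,\qquad\tau=|x-m|/t.$$

Note that $y\le1+2\tau$. Define

$$h(x)=\int_m^x(x-s)(-r''(s))\,ds,\qquad h_0(x)=\int_m^x(x-s)\frac{\bar\kappa}{s^2}\,ds=\bar\kappa(y-1-\log y).$$

Then $H(N)=\sum_kh(N_k)-\sum_kh(N_k^*)=\sum_kh(N_k)+O(K/m)$.

By (12), $|\kappa(s)-\kappa|\le2\sqrt\kappa\max\{\kappa(s),\kappa\}\,|s^{-1/2}-m^{-1/2}|$. Together with (11), this gives, for $x\ge1$ and $s$ between $x$ and $m$,

$$|s^2r''(s)+\bar\kappa|\le C\kappa\,m^{-1/2}(y^{1/2}+y^{-1/2})(1+\tau).$$

Since $h_0\le C\tau^2(1+|\log y|)$, we obtain

$$|h-h_0|\le Cm^{-1/2}y^{-1/2}(1+|\log y|)(1+\tau)^4\qquad(x\ge1).\tag{15}$$

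On $[m/2,2m]$ we have $h''\ge c/t^2$, so convexity gives $h\ge c\tau-C$ for all $x\ge0$. For $x\ge1$, (11) also gives $h\ge(y-1-\log y)/8$. Both bounds hold for $h_0$ as well. Averaging them gives

$$e^{-h}+e^{-h_0}\le C\min\{1,y\}^ce^{-c\tau}\qquad(x\ge1).\tag{16}$$

Now take

$$f(j)=v(j)e^{-h(j)-(j/m-1)/2},\qquad g(x)=y^{\alpha-1}e^{-\alpha(y-1)}=y^{-1/2}e^{-h_0(x)-(y-1)/2},$$

both zero at negative arguments. After normalization, $g$ is a log-concave Gamma density with mean $m$. Its integral $I$ has order $t$. Also $\sup g\ge1$, and $f_\pm\le C$ on $[m,\infty)$. We verify (8) for $f_\pm$.

First let $x\ge2$. Then

$$|(\log g)'|\le C(1+\sqrt\kappa\,\tau)/x\le Cx^{-1/2}(1+\tau)^2.$$

Here we used $\kappa\le m$ when $y\ge1/2$, and $\sqrt\kappa\le2\tau$ otherwise. Also $v(j)=(j/m)^{-1/2}e^{O(1/j)}$. Thus the right side of (15) bounds $|\log(f_\pm/g)|$ as well.

By (16), the contribution of $x\ge2$ to (8) is at most

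$$\frac C{\sqrt m}\int_0^\infty\min\{1,y\}^{c-1}e^{-c\tau}dx\le\frac C{\sqrt m}\left(t+me^{-c\sqrt\kappa}\right)\le\frac{Ct}{\sqrt m}.$$

Next consider $x<2$. On $(-1,2)$ we have $f_\pm\le C\sqrt m\,e^{-c\sqrt\kappa}$. On $(0,2)$ we have $g\le e(2e/m)^{\alpha-1}\le Ce^{-\kappa}$, and (13) gives $\log(1/f_\pm)\le h(0)+C\le C\kappa\log m$. This range contributes $O(\sqrt{m/\kappa})=O(t/\sqrt m)$.

So (8) holds with $\eta=C/\sqrt m$. Lemma A.3, (7) and (10) give

$$e^{-\mathcal E}=Q_0\,g^{*K}(n)\,e^{O(K/\sqrt m)}.$$

The Dirichlet integral gives $g^{*K}(n)=n^{K-1}K^{K(\alpha-1)}\Gamma(\alpha)^K/\Gamma(K\alpha)$. Hence $Q_0g^{*K}(n)=e^{-G_K(\bar\kappa)}$, as required.

**Step 4: the case $\kappa>m$.** Now $\lambda>1/m$. Redefine $h$ as the affine interpolant of $r$ at $m_0$ and $m_0+1$, minus $r$. Put

$$h_0(j)=\tfrac\lambda2(j-m_0)(j-m_0-1).$$

Then $H(N)=\sum_kh(N_k)$ exactly. By the interpolation remainder formula, $h(j)=-h_0(j)r''(\xi)/\lambda$ for some $\xi$ in the interior of the convex hull of $\{j,m_0,m_0+1\}$.

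For integers $j\ge0$, let

$$g(j)=a(j)e^{-h_0(j)},\qquad f(j)=v(j)a(j)e^{-h(j)},$$

and let both vanish for $j<0$. Here $a(j)$ is proportional to $e^{\theta j}$, with $\max\{a(m_0),a(m_0+1)\}=1$.

We can choose $\theta\in[-3\lambda/4,\lambda/2]$ so that the normalized $g$ has mean $m$. At $\theta=\lambda/2$, the untruncated sequence is symmetric about $m_0+1$, so the mean is at least $m_0+1$. At $\theta=-3\lambda/4$, pair the points $m_0\pm i$ to get

$$\sum_j(j-m_0)\frac{g(j)}{g(m_0)}\le e^{-\lambda/2}\Big\{-2\sinh(\lambda/4)+\sum_{i>m_0}ie^{-\lambda(i^2-1)/2}\Big\}.$$

This is negative because $\lambda>1/m$ and $m$ is large. Continuity gives the required $\theta$.

Let $i$ be the distance from $j$ to $\{m_0,m_0+1\}$. Then $h_0=\lambda i(i+1)/2$ and $a\le e^{3\lambda i/4}\le e^{3h_0/4}$. Also $I=\sum_jg(j)\ge c\max\{1,\lambda^{-1/2}\}$.

Fix a small absolute $\varepsilon>0$. For $i\le\varepsilon m$, Step 1 gives

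$$-r''(\xi)/\lambda=1+O\bigl(m^{-1/2}+(i+1)/m\bigr)\ge7/8.$$

In this range $\log v(j)=O((i+1)/m)$ and $i\le\sqrt{2mh_0}$. Therefore

$$f+g\le Ce^{-h_0/8},\qquad|\log(f/g)|\le Cm^{-1/2}(1+h_0)^2.$$

The contribution to (8) is $O(I/\sqrt m)$.

For $i>\varepsilon m$, convexity gives $h,h_0\ge c\lambda mi$, so $f+g\le C\sqrt m\,e^{-c\lambda mi}$. For $j>m$ we have $h\le Ch_0$. For $0\le j<m$, (13) gives $h(j)\le h(0)\le C\kappa\log m$. Thus $|\log(f/g)|\le C\lambda i^2\log m$. Since $\lambda m>1$, this range contributes $O(e^{-cm})$.

These bounds also show that $f\le C\sup g$. So Lemma A.3 applies on $\mathbb Z$ with $\eta=C/\sqrt m$. It also applies with $f$ replaced by the untruncated sequence $ae^{-h_0}$, whose mass on $j<0$ is $O(e^{-cm})$.

The product $\prod_ka(N_k)$ is constant when $\sum_kN_k=n$. The two applications and (7) therefore give

$$e^{-\mathcal E}=Q_0\,\vartheta\,e^{O(K/\sqrt m)}.$$

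Equation (14) completes the proof of (3).

**Step 5: sharpness.** Fix $K$, let $K$ divide $n$, and take one feature with $L$ values. The complete variable model is multinomial with $KL$ values, so

$$\mathcal E=\log C_{\rm MN}(n,K)+K\log C_{\rm MN}(m,L)-\log C_{\rm MN}(n,KL).$$

Let $L\to\infty$. Since $C_{\rm MN}(j,L)\sim(L/j)^j$, we get $\mathcal E\to\ell_{K-1}(n)$, while $\kappa\to m$.

Stirling's formula gives $\ell_{K-1}(n)-G_K(m)=e_K(n)+O(1/n)$. At $\lambda=1/m$, Poisson summation gives $\log\Lambda=O(e^{-cm})$. By (6), the remainder in (3) has absolute value at least $cK^{3/2}/\sqrt n$ when $n$, and then $L$, are large. □

### A.7 Proof of Theorem 3.2

Lemma A.1(i) gives

$$0\le\mathcal E\le(K-1)\log(m+1)+2K.\tag{17}$$

Let $N^*$ be balanced and put $\phi(x)=\sum_l\ell_1(xN_l^*)$. Concavity in each index gives

$$R(N)\le\sum_k\phi(N_k)\le\sum_k\phi(N_k^*)=R(N^*).$$

This proves the first claim. By (17), we may assume $m\ge8$. Put $t=\max\{1,m/\sqrt K\}$. We must show that $\mathcal E=(K-1)\log(m/t)+O(K)$.

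*Lower bound.* Let $h$ be the affine interpolant of $\phi$ at $\lfloor m\rfloor$ and $\lfloor m\rfloor+1$, minus $\phi$. The preceding display gives $H(N)\ge\sum_kh(N_k)$.

By Lemma A.2, $-\phi''\ge cK/m^2\ge c/t^2$ on $[m/2,2m]$. Convexity gives $h(j)\ge c|j-m|/t-C$ for integers $j\ge0$. Lemma A.1(ii) now gives the lower bound.

*Upper bound.* If $t=1$, use (17). Otherwise consider the allocations

$$N_k=N_k^*+U_k-U_{k-1},\qquad U_0=U_K=0,\qquad U_1,\dots,U_{K-1}\in\{0,\dots,\lfloor t/4\rfloor\}.$$

There are at least $(t/4)^{K-1}$ of them. Each satisfies $N_kN_l\ge m^2/4$ and $|N_kN_l/m^2-1|\le C/\sqrt K$.

Since $\sum_{k,l}N_kN_l=K^2m^2$ for every allocation, Jensen's inequality, Taylor's formula and Lemma A.2 give

$$H(N)\le K^2\ell_1(m^2)-R(N)\le C\sum_{k,l}(N_kN_l/m^2-1)^2\le CK.$$

Lemma A.1(i) completes the proof. □

### A.8 Proofs of Theorems 3.3 and 3.4

*A bound for two labels.* Under a multinomial NML distribution, the labels at two distinct positions take any prescribed pair of values with probability at most $4/K^2$.

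To prove this, let $B(s)=\sum_{j\ge0}j^js^j/j!$, $B_1=sB'$ and $B_2=sB_1'$. The classical identity $B=1/(1-T)$, where $T=se^T$, gives $B_1=B^3-B^2$. Hence, coefficientwise,

$$B(B_2-B_1)=3B_1^2+(B^2-B)B_1\le4B_1^2.$$

Multiplying by $B^{K-2}$ shows that $\mathbb EN_1(N_1-1)\le4\,\mathbb EN_1N_2$.

Let $p_=$ and $p_{\ne}$ be the probabilities of a prescribed equal pair and a prescribed unequal pair. By exchangeability, $p_=\le4p_{\ne}$. The claim follows from $Kp_=+K(K-1)p_{\ne}=1$.

*Reduction to variances.* In both models $R=\sum_\beta\ell_b(N_\beta)$, where the block counts $N_\beta$ have a fixed total and a common mean $\mu$ under $Q$.

Let $h$ be the tangent to $\ell_b$ at $\mu$, minus $\ell_b$. The sum in either theorem is $\bar H=\sum_\beta h(N_\beta)\ge0$. By (2) and Jensen's inequality,

$$0\le\bar H-\Delta=-\log\mathbb E_Qe^{-\bar H}\le\mathbb E_Q\bar H.$$

Since $\kappa_b(s)/s^2$ decreases, Lemma A.2 gives $h''(s')\le8h''(s)$ for $s'\ge s$. Thus, for $x\ge0$,

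$$h(x)=(x-\mu)^2\int_0^1(1-u)h''(\mu+u(x-\mu))\,du\le8h(0)(x/\mu-1)^2.$$

As $h(0)\le\ell_b(\mu)$, we obtain

$$\mathbb E_Q\bar H\le8\ell_b(\mu)\sum_\beta\operatorname{Var}(N_\beta)/\mu^2.$$

*LDA.* Here $b=V-1$ and $\mu=m$. Documents are independent under $Q$, and each label is uniform. The bound for two labels gives $\operatorname{Var}(N_k)\le m+3\sum_d\nu_d^2/K^2$. This proves Theorem 3.3.

*MMSBM.* Here $b=1$ and $\mu=\bar m$. Labels belonging to different vertices are independent under $Q$. The count $N_{kl}$ is a sum of $n(n-1)$ indicators, one for each ordered pair.

Each indicator has covariance at most $3/K^4$ with each of the $4(n-2)$ indicators that share exactly one vertex with it. Its covariance with the reversed pair is at most $15/K^4$, and it is independent of each remaining indicator. Therefore

$$\operatorname{Var}(N_{kl})/\bar m^2\le1/\bar m+12/(n-1).$$

This proves Theorem 3.4. □
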